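# Non-Elementary Lower Bounds for Exact Solutions of Stochastic Neighbourhood Components Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract**

Stochastic Neighbourhood Components Analysis (SNCA) learns a distance metric from repeated states with random class labels. Its solutions are known to be consistent, provided that the population solutions lie in a compact set and that sample solutions eventually exist in that set. In this paper, we show that neither the radius of the set nor the required sample size has an elementary bound in terms of the size of the problem. For every sufficiently large $k$, we construct a two-class system which satisfies all conditions of the consistency theorem. It has $O(k)$ states in $O(k)$ dimensions, integer coordinates of size $O(k)$, and probabilities with a common denominator polynomial in $k$. Nevertheless, the norm of every population solution is at least a tower of $k$ exponentials. For each independent sample whose size lies between a fixed power of $k$ and this tower, the SNCA likelihood has no maximiser with probability at least $1-2^{-k}$. We also treat approximate solutions for two-class systems with polynomially bounded integer states, and with cell probabilities and tolerance at least inverse-polynomial in the dimension. Here a doubly exponential norm is always sufficient and sometimes necessary.

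**Keywords:** distance metric learning, stochastic data, sample average approximation, existence of maximum likelihood estimates, lower bounds

## 1 Introduction

A discrete-event simulation returns to the same states many times, and the outcome which follows a state differs between visits. Laidler et al. (2025) introduced Stochastic Neighbourhood Components Analysis (SNCA) to learn a metric from such data. The class distribution of each state is predicted by a Gaussian-weighted average over the *other* states, and the matrix which defines the weights is fitted by maximum likelihood. The entries of this matrix are then read as indicators of which state variables drive the system, so the solution is of interest as well as its objective value.

The theoretical support for SNCA is a consistency theorem (Laidler et al. 2025, Theorem 1). It assumes that a compact set contains the population solutions, and that sample solutions exist in this set for all sufficiently large samples. Infinite-valued solutions are thereby excluded, and the authors report that they did not meet any in practice. This leaves two quantitative questions. When the assumptions hold, how large must the compact set be, and how many observations are sufficient?

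If arbitrary real inputs are allowed, extreme behaviour can be hidden in their digits. We therefore consider systems described by small integers, as is natural for states made up of queue lengths. One might then expect polynomial, or at worst exponential, answers. We prove that no fixed number of exponentials is enough for either question, even with two classes and all class probabilities between $1/5$ and $4/5$. These results concern exact maximisers over square matrices, and independent observations. Allowing an inverse-polynomial error in the objective reduces the worst-case norm to a double exponential in a polynomial of the dimension, and we show that both exponentials are needed.

Section 2 reviews earlier work. Section 3 states the results and develops a way to encode equations in SNCA data. Section 4 applies this encoding to two examples, and Section 5 concludes. The longer proofs are given in the appendices.

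## 2 Related Work

Our results connect the statistical analysis of metric learning with the study of solution size in optimisation. We discuss each in turn.

### 2.1 Existence and Convergence of Estimates

SNCA adapts the Neighbourhood Components Analysis of Goldberger et al. (2005) by removing all repeats of a state from its own neighbour distribution. Its consistency theorem applies a general result on sample average approximation (Shapiro et al. 2021, Theorem 5.3), and supplies no radius or sample size. Verma and Branson (2015) give sample complexity bounds for other Mahalanobis metric learning objectives. These concern excess loss, rather than the existence or location of an unconstrained optimum.

Existence is well understood for logistic regression, where it depends on whether the classes can be linearly separated (Albert and Anderson 1984). In particular, a logistic maximum likelihood estimate exists once every state has been observed with both labels. In our examples, this happens with high probability after polynomially many observations.

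### 2.2 Large Solutions in Optimisation

The closest precedent is Khachiyan's semidefinite program, in which constraints $t_j\ge t_{j-1}^2$ force doubly exponential solutions. Pataki and Touzov (2021) study this phenomenon in general, and O'Donnell (2017) exhibits it in sum-of-squares proofs. Section 4.2 uses Khachiyan's chain directly. Encoding equations in training data is also an established idea, used for neural networks by Abrahamsen et al. (2021) and, with sigmoid activations, by Hankala et al. (2023).

A tower is immediate if one may impose constraints $t_j\ge\exp(t_{j-1})$. SNCA offers no such constraints. It has a single objective, and every state influences every other under every finite metric. This interference must be made smaller than the reciprocal of a tower, using only small integers and without sending the optimum to infinity. The sample size bound then needs a further argument about sampling noise.

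## 3 Methodology

A *system* consists of distinct states $\boldsymbol b_1,\dots,\boldsymbol b_m\in\mathbb Z^d$ and a distribution $q$ on the cells $(\boldsymbol b_l,y)$, where $y\in\{0,1\}$. Matrix norms are spectral norms. Unless stated otherwise, constants in $O(\cdot)$ are absolute, and $c$ denotes a positive absolute constant which may change between uses. We set $\operatorname{Tow}(0)=1$ and $\operatorname{Tow}(j)=\exp\{\operatorname{Tow}(j-1)\}$.

### 3.1 The Objective Function

For $A\in\mathbb R^{d\times d}$, the population SNCA objective is

$$
g(A)=\sum_{l,y}q(\boldsymbol b_l,y)\log\left(q(\boldsymbol b_l)\frac{\sum_{h\ne l}q(\boldsymbol b_h,y)\exp\{-\|A\boldsymbol b_l-A\boldsymbol b_h\|_2^2\}}{\sum_{h\ne l}q(\boldsymbol b_h)\exp\{-\|A\boldsymbol b_l-A\boldsymbol b_h\|_2^2\}}\right).
$$

Replacing $q$ by the empirical distribution of $n$ independent observations gives $g_n$. The sets of maximisers of $g$ and $g_n$ are denoted by $A_g^\star$ and $\hat A_g$. We call a system *regular* if some compact $C\subset\mathbb R^{d\times d}$ satisfies the conditions of Laidler et al. (2025, Theorem 1):

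(i) $\emptyset\ne A_g^\star\subseteq C$;

(ii) almost surely, $\emptyset\ne\hat A_g\subseteq C$ for all sufficiently large $n$;

(iii) $g$ is finite and continuous on $C$;

(iv) almost surely, $g_n\to g$ uniformly on $C$.

For regular systems, their theorem shows that the deviation $\mathbb D(\hat A_g,A_g^\star)=\sup_{A\in\hat A_g}\inf_{A'\in A_g^\star}\|A-A'\|$ tends to zero almost surely.

It is convenient to work with the positive semidefinite matrix $M=A^\top A$. We write $\langle z,z'\rangle=z^\top Mz'$ and $|z|^2=\langle z,z\rangle$, and measure distances between states in this way. In our constructions, $q(\boldsymbol b_l)=w_l/N$ for positive integer weights $w_l$ with sum $N$. Let $\theta_l=q(1\mid\boldsymbol b_l)$, and define the predictions and loss

$$
p_l(M)=\frac{\sum_{h\ne l}w_h\theta_he^{-|\boldsymbol b_l-\boldsymbol b_h|^2}}{\sum_{h\ne l}w_he^{-|\boldsymbol b_l-\boldsymbol b_h|^2}},\qquad
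L(M)=\sum_lw_l\,\mathrm{KL}(\theta_l\,\|\,p_l(M)).
$$

Here KL is the divergence between Bernoulli distributions. The *share* of a set of neighbours is its fraction of the denominator of $p_l$.

Up to an additive constant, $g(A)$ equals $-L(A^\top A)/N$. The same relation connects $g_n$ to the empirical loss $\hat L$, which uses $\hat w_l=N\hat q(\boldsymbol b_l)$ and the observed class proportions $\hat\theta_l$.

The derivative of $\mathrm{KL}(\theta\|p)$ in $p$ is $(p-\theta)/(p(1-p))$. Integrating gives

$$
\mathrm{KL}(\theta\|p)-\mathrm{KL}(\theta\|p')\ge2(p-p')^2\quad\text{if $p'$ lies between $\theta$ and $p$}. \tag{1}
$$

### 3.2 Size and Convergence of Optimal Solutions

We call a family of systems indexed by $k$ *small* if $d$, $m$ and the absolute values of all state coordinates are $O(k)$, every $\theta_l$ belongs to $\{1/5,2/5,3/5,4/5\}$, and $N=O(k^{18})$. We have not tried to optimise numerical exponents.

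**Theorem 1** *There is a small family of regular systems, with $d=10k+2$ and $m=140k+17$, such that the following hold for all sufficiently large $k$.*

*(a) Every $A\in A_g^\star$ has a column of length at least $\operatorname{Tow}(k)$, and a nonzero column of length at most 1.*

*(b) For each $n$ with $k^{250}\le n\le\operatorname{Tow}(k)$, the following event has probability at least $1-2^{-k}$. The function $g_n$ has no maximiser on $\mathbb R^{d\times d}$, and, for every compact $C\supseteq A_g^\star$, each maximiser of $g_n$ over $C$ lies within distance 1 of the complement of $C$.*

These systems have descriptions of length polynomial in $k$, even in unary. Hence neither the radius in (i) nor the sample size in (ii) is bounded by a fixed tower of exponentials in the description length.

Bounding the search space does not remove the difficulty. If $C$ is the ball about the origin of radius $2\max_{A\in A_g^\star}\|A\|$, then, on the event in (b), every constrained solution is at distance at least $\operatorname{Tow}(k)-1$ from $A_g^\star$.

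The next result describes what is gained by accepting approximate solutions.

**Theorem 2** *(a) There is a small family of regular systems, with $d=k+3$, such that for all sufficiently large $k$, every $A$ with $g(A)\ge\sup g-k^{-23}$ satisfies $\|A\|\ge2^{2^k}$.*

*(b) Consider any two-class system with at least two states, integer coordinates of absolute value at most $X$, and all cell probabilities at least $\mu>0$. For every $\epsilon\in(0,1)$, some $A$ satisfies*

$$
g(A)\ge\sup g-\epsilon,\qquad \|A\|\le\left(\frac{X}{\mu\epsilon}\right)^{2^{O(d^2)}}.
$$

### 3.3 Encoding Equations as Data

Let $d=D+1$, with coordinate vectors $e_0,e_1,\dots,e_D$, and partition

$$
M=\begin{pmatrix}F&\xi^\top\\ \xi&G\end{pmatrix},\qquad F=|e_0|^2.
$$

The block $G$ will contain the unknowns of a set of equations. The scalar $F$ will control the separation between the parts of the system.

For $z\in\mathbb Z^D$, regarded as a combination of $e_1,\dots,e_D$, put $K(z)=\exp\{-z^\top Gz\}$. A *kernel equation* has the form

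$$
s_1K(z_1)+s_2K(z_2)=s_3K(z_3)+s_4K(z_4), \tag{2}
$$

where $s_i\in\{1,\dots,10^4\}$, $\|z_i\|_1\le4$, $z_1\ne z_2$ and $z_3\ne z_4$. Its *residual* is the left side minus the right side, divided by their sum.

A useful special case is

$$
\operatorname{Lin}(z,z',\lambda):\qquad 2K(z)+K(z')=K(z)+(\lambda+1)K(z').
$$

With $x=|z'|^2-|z|^2$, its residual is $(e^x-\lambda)/(3e^x+\lambda+2)$. The equation therefore says that $x=\log\lambda$. For sufficiently small $\eta$, a residual of $O(\eta)$ implies $x=\log\lambda+O(\eta)$.

Given a list $\Sigma$ of kernel equations, we first append the *alignment equations* $\operatorname{Lin}(-e_i,e_i,1)$ for $1\le i\le D$. Every $G$ satisfies these, but their states will force $\xi$ to be small. We then form one attractor group, one anchor group for each $1\le i\le D$, and one group for each equation. Let $\Gamma$ be the number of groups, and put $R=10^5\Gamma$. The $j$th group has base point $100je_0$, and its states are as follows.

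| Group | States | Positions relative to base point | $\theta$ | Weights |
|---|---|---|---|---|
| Attractor | two ends | $0,\ 4e_0$ | $3/5$ | $1$ each |
| | middle | $2e_0$ | $1/5$ | $1$ |
| Anchor $i$ | anchor, partner | $0,\ Re_i$ | $4/5$ | $200$ each |
| | two markers | $4e_0,\ 5e_0$ | $2/5$ | $400\Gamma^{17}$ each |
| Equation (2) | probe | $0$ | $2/5$ | $1$ |
| | sources 1, 2 | $4e_0+z_1,\ 4e_0+z_2$ | $3/5$ | $s_1,\ s_2$ |
| | sources 3, 4 | $-4e_0-z_3,\ -4e_0-z_4$ | $1/5$ | $s_3,\ s_4$ |

The states are distinct, their coordinates are $O(\Gamma)$, and $N=O(\Gamma^{18})$.

Each type of group has one purpose. When $\xi=0$, the sources predict their probe correctly exactly when its equation holds. The anchors force $F$ to exceed the entries of $G$, so that interference between groups is exponentially small in the largest unknown. The attractor has loss approximately $\log3-2e^{-12F}$, which gives a slight reward for keeping $F$ finite.

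The following lemmas make this precise. Both assume that $\Gamma$ exceeds an absolute constant, and both are proved in Appendix A.1.

**Lemma 1** *Suppose that $0\le\delta\le\Gamma^{-4}$ and $L(M)\le\log3+\delta$, and put $\eta=\sqrt\delta+e^{-6F}$. Then, for every $i$,*

$$
F\ge\log\Gamma,\qquad R^2G_{ii}\le16F,\qquad R|\xi_i|\le1.
$$

*Moreover, every equation in $\Sigma$ has residual $O(\eta)$ at $G$, and $L(M)\ge\log3-O(e^{-12F})$.*

**Lemma 2** *If $\Sigma$ has a positive semidefinite solution $G$, then the system is regular and $\min L<\log3$.*

In Lemma 1 we have $\eta\le2\Gamma^{-2}$, so $\eta$ is uniformly small when $\Gamma$ is large.

## 4 Two Constructed Systems

We now choose the equations. The first example makes exact solutions large, and the second makes approximate solutions large.

### 4.1 A Tower System

Let $D=10k+1$, and rename $e_1,\dots,e_D$ as $v_0$ and $u_j,v_j$ for $1\le j\le5k$. Define $\pi(j)=\min\{j-1,k\}$. The list $\Sigma$ contains $\operatorname{Lin}(0,v_0,3)$ and, for each $j\ge1$, the equations

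$$
K(0)+K(v_{\pi(j)})=K(u_j)+2K(v_{\pi(j)}), \tag{3}
$$

$$
\operatorname{Lin}(u_j-v_j,\ u_j+v_j,\ 9999). \tag{4}
$$

Thus $\Gamma=3D+1$ and $m=14D+3=140k+17$, and the family is small. Writing $t_j=|v_j|^2$, the equations say that

$$
t_0=\log3,\qquad 1-e^{-|u_j|^2}=e^{-t_{\pi(j)}},\qquad \langle u_j,v_j\rangle=\tfrac14\log9999\approx2.30.
$$

They can be solved successively by a block diagonal $G$, taking $t_j=\langle u_j,v_j\rangle^2/|u_j|^2$ in each $2\times2$ block. This matrix is positive semidefinite, so the system is regular by Lemma 2.

Now let $M$ satisfy the hypothesis of Lemma 1. For large $k$, the residual bounds give

$$
1\le t_0\le2,\qquad 2\le\langle u_j,v_j\rangle\le3,\qquad 1-e^{-|u_j|^2}=e^{-t_{\pi(j)}}+O(\eta). \tag{5}
$$

If $t_{\pi(j)}\ge1$, the last expression is at most $1/2$. Since $-\log(1-x)\le2x$ on $[0,1/2]$, we obtain $|u_j|^2\le1$ and $|u_j|^2\le2e^{-t_{\pi(j)}}+O(\eta)$. The Cauchy–Schwarz inequality then gives

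$$
t_j\ge\frac4{|u_j|^2}\ge\min\{e^{t_{\pi(j)}},\,c/\eta\}.
$$

As $c/\eta\ge1$ for large $k$, induction shows that, for all $j\ge1$,

$$
0<|u_j|^2\le1,\qquad t_j\ge\min\{\operatorname{Tow}(\pi(j)+1),\,c/\eta\}. \tag{6}
$$

*Proof of Theorem 1(a).* At a population optimum, Lemma 2 allows us to take $\delta=0$. Then $t_j\le F<ce^{6F}=c/\eta$. It follows from (6) that $t_{k+1}\ge\operatorname{Tow}(k+1)\ge\operatorname{Tow}(k)^2$. The columns $Av_{k+1}$ and $Au_{k+1}$ have the required lengths. ∎

The $4k$ pairs with $j>k$ are included for part (b). Each asks for a squared length $|u_j|^2$ which is positive but far below the sampling error. With constant probability, the sample in effect asks for a negative squared length. The likelihood can then be improved by shortening $u_j$ and lengthening $v_j$, while their inner product stays fixed. Appendix A.2 turns this observation into a proof.

### 4.2 A Repeated Squaring System

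*Proof of Theorem 2(a).* Let $D=k+2$, with coordinate vectors $u,v_0,\dots,v_k$. We use $\operatorname{Lin}(0,u,2)$, $\operatorname{Lin}(0,v_0,100)$ and, for $1\le j\le k$ and both signs,

$$
\operatorname{Lin}(v_j-u\pm2v_{j-1},\ v_j+u,\ 1).
$$

Adding and subtracting the two resulting relations between squared lengths shows that they are equivalent to

$$
\langle v_j,u\rangle=|v_{j-1}|^2,\qquad \langle v_j,v_{j-1}\rangle=\langle u,v_{j-1}\rangle.
$$

To construct a solution as a Gram matrix, start with orthogonal vectors for $u$ and $v_0$, of the prescribed lengths. If the vectors for $u$ and $v_{j-1}$ are independent, the two inner products can be realised in their span. Adding a new orthogonal unit component makes the vector for $v_j$ independent of that for $u$, so the construction continues. Lemma 2 therefore gives a small family of regular systems.

Suppose that $g(A)\ge\sup g-k^{-23}$. For large $k$, this implies $L(M)\le\log3+Nk^{-23}\le\log3+\Gamma^{-4}$. Lemma 1 gives $|v_0|\ge2$ and, inductively,

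$$
|v_j|\ge\frac{\langle v_j,u\rangle}{|u|}\ge\frac{|v_{j-1}|^2-O(\eta)}{\sqrt{\log2+O(\eta)}}\ge|v_{j-1}|^2.
$$

Hence $\|A\|\ge|v_k|\ge2^{2^k}$. ∎

Part (b) of Theorem 2 is proved in Appendix A.3.

### 4.3 Discussion

The implementation of SNCA requires $AA^\top$ to be diagonal. Every positive semidefinite $M$ has a factor of this kind. Our norm bounds and the non-existence of sample maximisers therefore also hold under this constraint, provided that up to $d$ rows are allowed. We make no claim about a smaller prescribed rank.

Theorem 1 concerns solutions rather than objective values. On our systems, the sample objective approximates the population objective uniformly after polynomially many observations, as (8) below shows. The population optimum is also only very slightly better than limits at infinity, and an optimiser with a numerical tolerance need not detect the difference. Theorem 2 is the relevant result for that setting. The examples are designed as worst cases, and do not suggest that typical simulation models behave in this way.

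For rational $q$ and integer $\rho$, the statement that all population maximisers have norm at most $\rho$ is a first-order sentence about the real exponential field. Schanuel's conjecture implies that such sentences are decidable (Macintyre and Wilkie 1996), in which case a radius can be computed for every regular system with rational probabilities. Theorem 1 shows unconditionally that no such bound can be elementary. We do not know whether a tower of polynomial height always suffices.

## 5 Conclusion

We have shown that the consistency theorem for SNCA has no elementary quantitative form under its present assumptions. A two-class system described by small integers can satisfy every assumption while its optimal matrices, and the sample size after which solutions reliably exist, grow like a tower whose height is linear in the dimension. A quantitative theory must therefore add assumptions or consider approximate solutions. Even at inverse-polynomial accuracy, a search region which is valid for all small systems must have doubly exponential radius.

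## Appendix A.1. Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* We first locate the states, and then examine the predictions at the attractor and the probes.

Since $L(M)\le2$, inequality (1) shows that each anchor's prediction exceeds $7/10$. All states other than anchors and partners have $\theta\le3/5$. Anchors and partners must therefore have a share greater than $1/2$ in this prediction. Their total weight is at most $400\Gamma$, whereas the anchor's nearer marker contributes $400\Gamma^{17}e^{-16F}$ to the denominator. Consequently, some other anchor or partner lies at squared distance less than $16F-16\log\Gamma$.

It follows that $F>\log\Gamma$, and that this neighbour is within $4\sqrt F$ of the anchor. Distinct anchors are at least $100\sqrt F$ apart, so the neighbour is a partner, and no partner serves two anchors. There are equally many anchors and partners. Hence *every* partner is within $4\sqrt F$ of some anchor, and

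$$
R|e_i|\le100\Gamma\sqrt F,\qquad\text{that is,}\qquad |e_i|\le\sqrt F/1000\quad(1\le i\le D).
$$

Every state other than a partner is thus within $5\sqrt F$ of its own base point. A probe or attractor state has a neighbour in its group within $5\sqrt F$, and all states outside its group are at least $90\sqrt F$ away. Since $N=O(e^{18F})$, those outside states have share $O(e^{-100F})$.

Each end of the attractor has its two group neighbours at squared distances $4F$ and $16F$. Its prediction is $1/5+(2/5)e^{-12F}+O(e^{-24F})$, and the middle state has prediction $3/5+O(e^{-100F})$. Using $2\,\mathrm{KL}(3/5\|1/5)+\mathrm{KL}(1/5\|3/5)=\log3$, the loss of the attractor is

$$
\log3-2e^{-12F}+O(e^{-24F}). \tag{7}
$$

All other contributions are nonnegative, which proves the lower bound on $L$. It also shows that each probe has loss at most $\delta+O(e^{-12F})$.

The squared distance from a probe to its $i$th source is $16F+8\xi^\top z_i+z_i^\top Gz_i$. Let $\tilde\rho$ be the residual of its equation when $K(z)$ is replaced by

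$$
\tilde K(z)=\exp\{-z^\top Gz-8\xi^\top z\}.
$$

The prediction at the probe is $2/5+\tilde\rho/5+O(e^{-100F})$, so (1) gives $\tilde\rho=O(\eta)$.

For the $i$th alignment equation, $\tilde\rho=\tanh(8\xi_i)/3$. As $\eta\le2\Gamma^{-2}$, we deduce that $\xi_i=O(\eta)$, and hence that $R|\xi_i|\le1$ for large $\Gamma$. Thus $\tilde K(z)=K(z)(1+O(\eta))$ for every vector appearing in an equation, and the residuals at $G$ are also $O(\eta)$.

Finally, for an integer $j\ne0$,

$$
|Re_i-100je_0|^2\ge10^4j^2F-200|j|>16F.
$$

The anchor within $4\sqrt F$ of partner $i$ must therefore be its own, which gives $R^2G_{ii}\le16F$. ∎

*Proof of Lemma 2.* Fix a solution $G$, set $\xi=0$, and let $F\to\infty$. In this paragraph, constants may depend on $G$ and the system. For large $F$, every state is within $5\sqrt F$ of its own base point. Hence (7) applies, and every probe has loss $O(e^{-100F})$. The remaining states form pairs with equal $\theta$: an anchor and its partner, two markers, or two sources on the same side of a probe. For each such state, the squared distance to any state outside its pair exceeds the squared distance within the pair by at least $15F-O(1)$. Its loss is therefore $O(e^{-15F})$. In total,

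$$
L(M)=\log3-2e^{-12F}+O(e^{-15F})<\log3
$$

for large $F$.

Put $\kappa=\log3-\inf L>0$ and $C=\{A:L(A^\top A)\le\inf L+\kappa/2\}$. On this nonempty closed set, the lower bound on $L$ in Lemma 1 bounds $F$, and the inequalities $R^2G_{ii}\le16F$ bound the other columns of $A$. Thus $C$ is compact, and conditions (i) and (iii) follow by continuity.

Suppose next that every empirical cell frequency is within a factor $1\pm\gamma$ of its probability, where $\gamma\le1/10$. The numerator and denominator of $p_l(M)$ are positive combinations of cell probabilities. Each prediction therefore changes by $O(\gamma)$, uniformly in $M$. The same holds for $\theta_l$ and for the relative change in $w_l$. Since KL is bounded and Lipschitz on $[1/10,9/10]^2$,

$$
\sup_M|\hat L(M)-L(M)|=O(N\gamma). \tag{8}
$$

The strong law of large numbers now gives (iv), as the additive constant in $g_n$ also converges. Once the supremum in (8) is below $\kappa/4$, every matrix outside $C$ has a larger empirical loss than a population optimum. The minimum of $\hat L$ is then attained, and only within $C$. This gives (ii). ∎

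## Appendix A.2. Proof of Theorem 1(b)

We use the system of Section 4.1, and fix $n$ with $k^{250}\le n\le\operatorname{Tow}(k)$. Terms written $o(1)$ tend to zero as $k\to\infty$, uniformly in $n$ and in the matrices considered. Fix $A^\star\in A_g^\star$. We show that, with probability at least $1-2^{-k}$,

$$
\text{for every $A$ with $g_n(A)\ge g_n(A^\star)$, some $A'$ has $\|A'-A\|\le1$ and $g_n(A')>g_n(A)$.} \tag{9}
$$

Both assertions of Theorem 1(b) follow from (9).

**Step 1: The sampling event.** Let $E$ be the event that every empirical cell frequency is within a factor $1\pm n^{-1/3}$ of its probability. Each cell has probability at least $1/(5N)$, so the Chernoff bound gives

$$
\Pr(E^c)\le4m\exp\{-n^{1/3}/(15N)\}\le2^{-k-1}.
$$

Call an index $j\in\{k+1,\dots,5k\}$ *adverse* if both of the following hold.

(A) In the group for equation (3) with index $j$, the probe's observed class-1 proportion is at least $1/n$ below the pooled class-1 proportion of sources 1 and 3.

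(B) In the alignment group for $u_j$, the probe's observed class-1 proportion is at least the pooled class-1 proportion of its four sources.

The probes and pools appearing here, over all $j$, are disjoint sets of states. Each has conditional class-1 probability $2/5$. Given the number of observations in each set, their class-1 counts are therefore independent binomial variables with parameter $2/5$.

Suppose that all these numbers of observations are at least $n/(2N)$, as they are on $E$. By the central limit theorem, (A) and (B) each have conditional probability $1/2+o(1)$. The shift $1/n$ in (A) is negligible, because the standard deviation of the difference of proportions is at least $cn^{-1/2}$. The indices are thus conditionally independent, and each is adverse with probability at least $1/5$. It follows that

$$
\Pr(E\text{ holds and no index is adverse})\le(4/5)^{4k}\le2^{-k-1}.
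$$

From now on, we assume that $E$ holds and fix an adverse index $j$.

**Step 2: Locating a candidate solution.** Let $g_n(A)\ge g_n(A^\star)$ and $M=A^\top A$. By (8) and Lemma 2,

$$
L(M)\le\log3+O(Nn^{-1/3})\le\log3+n^{-1/4}.
$$

Lemma 1 applies with $\eta=n^{-1/8}+e^{-6F}$, and so do (5) and (6). Since $\operatorname{Tow}(k)\ge n$, we have $t_k\ge\min\{n,cn^{1/8},ce^{6F}\}$. The last term exceeds $F\ge t_k$, and can be removed from the minimum.

Writing $\tau=F/R^2$, and using $t_k\le16\tau$, we obtain for large $k$

$$
t_k\ge16n^{1/9},\qquad \tau\ge n^{1/9}\ge\max\{N,R^2\},\qquad F\le\tau^2. \tag{10}
$$

Abbreviate $u_j,v_j$ to $u,v$, using these also as matrix indices, and put $\alpha=G_{uu}$. By (5), (6) and $G_{vv}\le16\tau$,

$$
\frac1{4\tau}\le\alpha\le1. \tag{11}
$$

**Step 3: Removing interference.** Define $\hat L^\circ$ in the same way as $\hat L$, but retain only the following neighbours in each prediction.

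- An anchor retains its partner and its nearer marker.
- A partner, marker or source retains the other member of its pair.
- A probe retains its four sources.
- An end of the attractor retains the middle, and the middle retains both ends.

Consider any positive semidefinite matrix with $F$ large, $R^2G_{ii}\le16F$ and $R|\xi_i|\le1$ for all $i$. We claim that each discarded neighbour is farther than some retained neighbour by at least $8F$ in squared distance.

Every state is within $5\sqrt F$ of its own base point, which proves the claim for neighbours in other groups. Within a group, the excess is at least $9F$ for an anchor and is $12F$ for an end of the attractor. The squared distance between a partner and either marker is at least $R^2G_{ii}+16F-10$, and that between an anchor and either marker is at least $16F$. These bounds cover partners and markers. A source is within $\sqrt F/100$ of the other member of its pair, and at least $3.9\sqrt F$ from the rest of its group. The claim follows.

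Discarded neighbours therefore have share $O(Ne^{-8F})$, and, for every such matrix,

$$
|\hat L-\hat L^\circ|=O(N^2e^{-8F}). \tag{12}
$$

In $\hat L^\circ$, only the predictions of anchors and probes vary with the matrix. They depend on it through the following quantities alone.

| State | Quantities |
|---|---|
| Anchor $i$ | the gap $16F-R^2G_{ii}$ |
| Alignment probe $i$ | $\xi_i$ |
| Probe of $\operatorname{Lin}(0,v_0,3)$ | $t_0+8\xi_{v_0}$ |
| Probe of (4), index $i$ | $G_{u_iv_i}+4\xi_{v_i}$ |
| Probe of (3), index $i$ | $x_i=G_{u_iu_i}+8\xi_{u_i}$ and $\omega_i=\tilde K(v_{\pi(i)})$ |

**Step 4: A feasible perturbation.** Call a coordinate $i\ge1$ *long* if $G_{ii}\ge\tau$. Neither $v_0$ nor any $u_i$ is long. Form a symmetric matrix $M^+$ from $M$ as follows.

1. Set to zero each entry of $G$ with exactly one index in $\{u,v\}$, and replace $G_{uu}$ by $\alpha/2$.
2. If $\xi_u<-\alpha/16$, add $\alpha/16$ to $\xi_u$.
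3. Add $100F$ to $F$, and add $1600\tau$ to $G_{ii}$ for each long coordinate $i$. If $v$ is not long, add $100\tau$ to $G_{vv}$.

The matrix $M^+$ is a sum of three matrices, each padded with zeros. The first is the principal submatrix of $M$ omitting $u$ and $v$. The second is diagonal and nonnegative. The third, on the coordinates $(e_0,u,v)$, is

$$
\begin{pmatrix}100F&\xi_u^+&\xi_v\\ \xi_u^+&\alpha/2&G_{uv}\\ \xi_v&G_{uv}&G_{vv}^+\end{pmatrix}.
$$

Here $|\xi_u^+|,|\xi_v|\le1$, $|G_{uv}|\le3$ and $G_{vv}^+\ge100\tau$. The Schur complement of the central entry has smallest eigenvalue at least $100\tau-1-20/\alpha$, which is positive by (11). Hence $M^+$ is positive semidefinite, and so is

$$
M'=M+F^{-2}(M^+-M).
$$

Since $\|M^+-M\|=O(F+d\tau)=O(F)$, we have $\|M'-M\|\le1$. The gap of every long coordinate is unchanged, all other gaps increase, and no $|\xi_i|$ increases. Thus (12) applies to both $M$ and $M'$.

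**Step 5: The loss decreases.** We first bound the incidental changes in $\hat L^\circ$.

The anchors of long coordinates have unchanged predictions. For any other anchor, the gap is at least $15F$ under both matrices, so its prediction changes by $O(Ne^{-15F})$.

The quantity $\omega_i$ changes only if $v_{\pi(i)}$ is long, because $\pi(i)\le k<j$. In that case, both its values are $O(e^{-\tau})$. Source 1 has $\tilde K(0)=1$, so the resulting change in the probe's prediction is also $O(e^{-\tau})$.

These changes contribute $O(N^2e^{-\tau})$ in total. The only other quantities in the table which can change are $x_j$ and $\xi_u$, and exactly one of them does.

*Case 1: $\xi_u\ge-\alpha/16$.* Here $\xi_u$ is unchanged. The value $x_j\in[\alpha/2,2]$ decreases by $\alpha/(2F^2)$ and remains nonnegative. Numbering the sources as in (3), the probe's prediction in $\hat L^\circ$ is

$$
h(x,\omega)=\frac{\hat w_1\hat\theta_1+\hat w_3\hat\theta_3e^{-x}+\omega(\hat w_2\hat\theta_2+\hat w_4\hat\theta_4)}{\hat w_1+\hat w_3e^{-x}+\omega(\hat w_2+\hat w_4)}.
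$$

Hold $\omega$ at its value under $M$, which is $O(\exp\{-16n^{1/9}\})$ by (10). On $0\le x\le2$, the function $h$ and its derivative in $x$ differ by $o(1)$ from those of $(3+e^{-x})/(5+5e^{-x})$. Hence $\partial h/\partial x\ge c$ there.

Now $h(0,0)$ is the pooled proportion in (A), and $h(0,\omega)\ge h(0,0)-1/n$. By (A), $h(0,\omega)$ is at least the probe's observed proportion. The prediction therefore moves towards that proportion by at least $c\alpha/F^2$, without crossing it.

*Case 2: $\xi_u<-\alpha/16$.* The changes in $G_{uu}$ and $8\xi_u$ cancel, so $x_j$ is unchanged. The value $\xi_u$ increases by $\alpha/(16F^2)$ and remains in $[-1,0]$.

On this interval, the alignment probe's prediction and its derivative differ by $o(1)$ from those of $2/5+\tanh(8\xi_u)/15$. Its derivative is therefore at least $c$. At $\xi_u=0$, the prediction equals the pooled proportion in (B), which is at most the probe's observed proportion. Again, the prediction moves towards the observed proportion by at least $c\alpha/F^2$, without crossing it.

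In either case, (1), (10) and (11) show that the probe's loss falls by at least $c\alpha^2/F^4\ge c\tau^{-10}$. Including the incidental changes and the error in (12),

$$
\hat L(M')-\hat L(M)\le-c\tau^{-10}+O(\tau^2e^{-\tau})<0
$$

for sufficiently large $k$.

Finally, write $A=UM^{1/2}$ with $U$ orthogonal, and set $A'=U(M')^{1/2}$. Positive semidefinite matrices satisfy $\|(M')^{1/2}-M^{1/2}\|\le\|M'-M\|^{1/2}$ (Bhatia 1997, Theorem X.1.1). Thus $\|A'-A\|\le1$ and $g_n(A')>g_n(A)$, which proves (9). ∎

## Appendix A.3. Proof of Theorem 2(b)

We use the following consequence of the bounds of Basu and Roy (2010). Consider $s$ polynomials of degree at most two in $\nu$ real variables, whose integer coefficients have at most $B$ bits. Every sign pattern which they realise is realised at a point of Euclidean norm at most $2^{(B+\log s)2^{O(\nu)}}$.

Choose $A_0$ with $g(A_0)\ge\sup g-\epsilon/2$, and put $Q=\lceil20/(\mu\epsilon)\rceil$. For $h,h'\ne l$, define

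$$
\Delta_{lhh'}(A)=\|A(\boldsymbol b_l-\boldsymbol b_h)\|_2^2-\|A(\boldsymbol b_l-\boldsymbol b_{h'})\|_2^2.
$$

Apply the quoted result to the polynomials $Q\Delta_{lhh'}(A)-i$, for integers $0\le i\le Q^2$. There are $d^2$ variables. Since $m\le1/\mu$, both $B$ and $\log s$ are $O(\log(X/(\mu\epsilon)))$. We obtain a matrix $A$ which satisfies the required norm bound and has the same sign pattern as $A_0$.

Fix $l$, and let $\boldsymbol b_{h'}$ be a nearest other state to $\boldsymbol b_l$ under $A_0$. For every $h\ne l$, the values $\Delta_{lhh'}(A)$ and $\Delta_{lhh'}(A_0)$ either differ by at most $1/Q$ or both exceed $Q$. The sums

$$
S_y(A)=\sum_{h\ne l}q(\boldsymbol b_h,y)e^{-\Delta_{lhh'}(A)}
$$

are at least $\mu$ under both matrices, because of the term $h=h'$. Hence

$$
\frac{S_y(A)}{S_y(A_0)}\le e^{1/Q}+\frac{e^{-Q}}\mu\le1+\frac{3\epsilon}{20},
$$

and the same holds with the matrices interchanged. The predicted probability of class $y$ at $\boldsymbol b_l$ is $S_y/(S_0+S_1)$, so its logarithm changes by at most $3\epsilon/10$. Averaging over the cells gives $g(A)\ge g(A_0)-\epsilon/2\ge\sup g-\epsilon$. ∎
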